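\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\centerline{\bf\large Convergence of Densities for Maxima of Stationary Gaussian Arrays,}
\centerline{\bf\large and a Dimension Threshold for Homogeneous Fields}

\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:} Suppose that the componentwise maxima of a bivariate stationary Gaussian triangular array converge in distribution, under the classical normalisation, to an absolutely continuous law. We show that they converge in total variation, whatever the correlations are. The same holds for any normalisation if the maxima are not attained near the ends of the rows. In the weakly and strongly dependent settings of Hashorva and Weng (2013), with positive H\"usler-Reiss parameter, the densities converge locally uniformly, which answers a question of theirs. For homogeneous Gaussian fields on finite sets, such as circular stationary arrays, we find a sharp threshold. With arbitrary correlations and normalisation, weak convergence of $d$ maxima to an absolutely continuous law implies convergence in total variation if $d\le3$. For every $d\ge4$ it does not.

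\section{Introduction and Main Results}

The H\"usler-Reiss distribution function
$$H_\lambda(x,y)=\exp\Bigl(-\Phi\Bigl(\lambda+\frac{x-y}{2\lambda}\Bigr)e^{-y}-\Phi\Bigl(\lambda+\frac{y-x}{2\lambda}\Bigr)e^{-x}\Bigr),\qquad \lambda\in[0,\infty],$$
describes the componentwise maxima of $n$ independent Gaussian pairs whose correlation satisfies $(1-\rho_0(n))\ln n\to\lambda^2$, see H\"usler and Reiss (1989). Here $\Phi$ is the standard normal distribution function. Hashorva and Weng (2013) let the pairs be serially dependent. Under a Berman condition they obtained $H_\lambda$ again, and under strong dependence a Gaussian location mixture of H\"usler-Reiss laws. They asked whether their weak dependence theorem extends to the densities. The question matters because these laws are fitted by likelihood, which weak convergence does not control.

For independent observations, density convergence is well studied, see de Haan and Resnick (1982), Sweeting (1985) and, for vectors, Falk et al.\ (2020). For a single Gaussian maximum it follows under any dependence from the log-concavity of the distribution function; see Ehrhard (1983) for a stronger concavity and Vijaykumar (2026) for recent density bounds. That argument does not reach mixed derivatives, and we know of no density limit theorem for vectors of maxima under serial dependence. We show that the strength of the dependence is irrelevant for convergence in total variation, whereas stationarity and the dimension are essential.

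Let $\{(X^{(1)}_{n,k},X^{(2)}_{n,k}),\,1\le k\le n,\,n\ge1\}$ be a triangular array with jointly Gaussian rows, zero means, unit variances and
$$corr\bigl(X^{(i)}_{n,k},X^{(j)}_{n,l}\bigr)=\rho_{ij}(l-k,n),\qquad \rho_0(n):=\rho_{12}(0,n).$$
Put $M^{(i)}_n=\max_{k\le n}X^{(i)}_{n,k}$. Given constants $a_n^{(i)}>0$ and $b_n^{(i)}$, let $\mu_n$ be the joint law of the variables $(M_n^{(i)}-b_n^{(i)})/a_n^{(i)}$. The \emph{classical normalisation} uses in each component
$$a_n=\frac1{\sqrt{2\ln n}},\qquad b_n=\sqrt{2\ln n}-\frac{\ln(4\pi\ln n)}{2\sqrt{2\ln n}},$$
and we set $u_n(x)=a_nx+b_n$. We write $\Rightarrow$ for weak convergence and $\|\mu-\nu\|$ for the total mass of $|\mu-\nu|$. For laws with densities this is the $L^1$ distance of the densities.

Other normalisations are allowed if the ends of the rows are negligible.

\medskip\noindent{\bf Assumption B1}: For $i=1,2$,
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\PP\bigl(X^{(i)}_{n,k}=M^{(i)}_n\text{ for some }k\le\varepsilon n\text{ or }k>n-\varepsilon n\bigr)=0.$$

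\begin{theo}\label{T1}
Suppose that $\mu_n\Rightarrow\mu$, where $\mu$ is an absolutely continuous law on $\R^2$. If the normalisation is the classical one, or if Assumption B1 holds, then $\|\mu_n-\mu\|\to0$.
\end{theo}

To isolate the role of the dimension we turn to index sets without ends. Call a centred $\R^d$-valued Gaussian field $(X^{(1)}_t,\dots,X^{(d)}_t)_{t\in T}$ on a finite set $T$ \emph{homogeneous} if its law is invariant under a transitive group of permutations of $T$. Examples are circular stationary arrays ($T$ a cyclic group), stationary fields on discrete tori, and mixed $p$-spin Hamiltonians on $\{-1,1\}^N$. For a sequence of such fields, $\mu_n$ again denotes the law of the vector of the $d$ maxima, each normalised by arbitrary constants.

\begin{theo}\label{T2}
(i) Let $d\le3$. For every sequence of homogeneous Gaussian fields, if $\mu_n\Rightarrow\mu$ and $\mu$ is an absolutely continuous law, then $\|\mu_n-\mu\|\to0$.

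(ii) Let $d\ge4$. There are circular stationary Gaussian arrays with unit variances, and normalising constants, such that $\mu_n\Rightarrow\mu$ for an absolutely continuous law $\mu$, while $\|\mu_n-\mu\|\ge0.9$ for all $n$.
\end{theo}

Section 2 gives a locally uniform version of Theorem \ref{T1}, explains the threshold and relates the method to earlier work. Section 3 contains the proofs.

\section{Discussion and Extensions}

Theorem \ref{T1} strengthens every bivariate limit theorem with classical normalisation and absolutely continuous limit. This includes the clustered regimes of Hashorva et al.\ (2015), whenever the limit there has a density. With $X^{(2)}_{n,k}=-X^{(1)}_{n,k}$ it applies to the maximum and the minimum of one sequence. A bound on the correlations yields pointwise convergence as well.

\medskip\noindent{\bf Assumption B2}: We have $\liminf_n(1-\rho_0(n))\ln n>0$. Moreover, there are $C<\infty$, $\sigma_{ij}\in(0,1)$ and $0<\alpha_{ij}<(1-\sigma_{ij})/(1+\sigma_{ij})$ such that for all large $n$
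$$|\rho_{ij}(k,n)|\le\sigma_{ij}\quad(0<|k|\le n^{\alpha_{ij}}),\qquad |\rho_{ij}(k,n)|\le C/\ln n\quad(|k|>n^{\alpha_{ij}}).$$

\begin{theo}\label{T3}
Let a bivariate array satisfy Assumption B2. Suppose that $\mu_n\Rightarrow\mu$ under the classical normalisation, where $\mu$ is a law with a continuous density $p$. Then for large $n$ the laws $\mu_n$ have densities $p_n$, which can be chosen so that $p_n\to p$ locally uniformly.
\end{theo}

If $\lambda>0$, each of Assumptions A1 and A2 of Hashorva and Weng (2013) implies B2, and the limits in their Theorems 1.1 and 1.2 have continuous densities. So in both theorems the densities converge locally uniformly and in $L^1$. For $\lambda=0$ these limits are singular.

The threshold in Theorem \ref{T2} has a simple source. In a homogeneous field, conditioning on the location of the $c$-th maximum does not change the law of the vector of maxima. After this conditioning the field is log-concave, $M^{(c)}$ is a linear function of it, and the other maxima are convex. Hence a linear combination of the maxima with at most one negative coefficient has a log-concave distribution function. For $d\le3$ every combination is of this form up to sign. For $d=4$ this fails for $M^{(1)}-M^{(2)}-M^{(3)}+M^{(4)}$, and in our example such combinations lie near a fine lattice with positive probability.

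Regularity of all projections does not directly give regularity of a joint density. For $d=3$ we therefore derive a family of first order differential inequalities for the density, one for each direction, and combine them by Fourier analysis. This step is modelled on the velocity averaging lemmas of DiPerna et al.\ (1991) and Lions et al.\ (1994). Splitting the density of a maximum according to its location is classical, see e.g.\ Chernozhukov et al.\ (2015). The comparison of shifted windows in the proof of Theorem \ref{T1} is in the spirit of Samorodnitsky and Shen (2013). For vectors in Wiener chaoses of bounded order there is no dimension threshold, see Nourdin et al.\ (2013).

Stationarity cannot be dropped, even for $d=2$. Let $X^{(1)}_{n,k}$ be independent and put $X^{(2)}_{n,k}=(1+s_k/(2\ln n))X^{(1)}_{n,k}$, where $s_k$ runs periodically through $1/m,2/m,\dots,1$. The classical limit is $(\max_ig_i,\max_i(g_i+U_i))$. Here the $g_i$ are Poisson points of intensity $e^{-x}dx$ and the $U_i$ are independent and uniform on those $m$ values. This law has singular mass at least $e^{-1}$, and as $m\to\infty$ it tends to an absolutely continuous law. Letting $m$ grow slowly with $n$ gives weak convergence without convergence in total variation.

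We do not settle the case of trivariate arrays that are stationary but not circular, nor whether B1 can be omitted for general normalisations. The normalisation in Theorem \ref{T2}(ii) is not the classical one.

\section{Further Results and Proofs}

We use the following known facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave (Pr\'ekopa (1973)).
\item If log-concave probability densities converge weakly to a density, then the limit is log-concave and the convergence holds almost everywhere (Cule and Samworth (2010), Proposition 2).
\item Suppose that concave functions converge to a finite limit on a dense subset of an open convex set. Then they converge locally uniformly there, and their supergradients converge wherever the limit is differentiable (Rockafellar (1970), Theorems 10.8 and 24.5).
\item The norm $\|\cdot\|$ is lower semicontinuous under weak convergence.
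\end{itemize}

Say that a finite measure on $\R^d$ is of \emph{type $c$} if it is a multiple of the law of $(f_1(Z),\dots,f_d(Z))$, where $Z$ is a log-concave random vector, every $f_a$ is convex, and $f_c$ is affine. The type is preserved by normalising the components and by convolution with $N(0,\eta^2I)$. We call a measure \emph{smoothed} if it is such a convolution of a measure that has all $d$ types. If $F$ is the distribution function of the measure, we put $G_c=\partial_cF$.

\begin{lem}\label{L1}
(i) The law of the maxima of a homogeneous Gaussian field has all $d$ types.

(ii) If a measure of type $c$ has an absolutely continuous $c$-th marginal, then $G_c$ has a log-concave version.

(iii) Let $p$ be the density of a smoothed law on $\R^3$ and $\{a,b,c\}=\{1,2,3\}$. For fixed $y_c,\alpha,\beta\in\R$ and $\gamma>0$, the following function of $s$ is log-concave:
\begin{equation}\label{Gamma}
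\Gamma(s)=\iint \mathbf 1\{y_a\le\alpha,\ y_b\le\beta,\ y_a+\gamma y_b\le s\}\,p(y)\,dy_a\,dy_b.
\end{equation}
\end{lem}

\noindent{\bf Proof.} (i) Two of the variables $X^{(c)}_t$ either coincide almost surely or tie with probability zero. By transitivity all classes of coinciding variables have the same size $\kappa$, so there are almost surely $\kappa$ maximisers. For a fixed $t\in T$, invariance now gives
$$\PP(\mathbf M\in B)=\frac{|T|}{\kappa}\,\PP\bigl(\mathbf M\in B,\ X_t^{(c)}=M^{(c)}\bigr),$$
where $\mathbf M$ is the vector of maxima. Take for $Z$ the field conditioned on the convex cone $\{X_t^{(c)}=M^{(c)}\}$, and put $f_c=X_t^{(c)}$.

(ii) Use $f_c$ as the first coordinate on the affine hull of the support of $Z$. Then $G_c(x)$ is the integral, over the other coordinates, of the density of $Z$ times $\mathbf 1\{f_a\le x_a,\ a\ne c\}$. The integrand is jointly log-concave in $x$ and those coordinates.

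(iii) The law is that of $f(Z)+\eta N$, with $f_c$ affine and $N$ standard normal. Put $Y_a=f_a(Z)+\eta N_a$, define $Y_b$ likewise, and let $\varphi=\Phi'$. Then $\Gamma(s)$ is the expectation of
$$\eta^{-1}\varphi\bigl((y_c-f_c(Z))/\eta\bigr)\,\mathbf 1\{Y_a\le\alpha,\ Y_b\le\beta,\ Y_a+\gamma Y_b\le s\},$$
which is log-concave in $(s,Z,N_a,N_b)$. \QED

\begin{lem}\label{L2}
Let $\pi_n$ be finite measures of type $c$ with densities $p_n$, and let $\pi_n\Rightarrow\pi$.

(i) Suppose that $\pi\ne0$ has an absolutely continuous $c$-th marginal. Then there is an open convex set $D_c$, whose closure carries $\pi$, on which $\ln G_{n,c}$ converges locally uniformly to a finite concave function $\ln G_c$. Here $G_{n,c}$ and $G_c$ belong to $\pi_n$ and $\pi$.

(ii) If $d=2$ and $p$ is the density of the absolutely continuous part of $\pi$, then $\int(p-p_n)_+\to0$.
\end{lem}

\noindent{\bf Proof.} (i) Put $\omega(x)=\exp(-\sum_{a\ne c}x_a^2)$. For bounded continuous $\phi$ we have $\int\phi\,\omega\,G_{n,c}\,dx=\int\tilde\phi\,d\pi_n$. Here $\tilde\phi(y)$ is the integral of $\phi\omega$ over $\{x_c=y_c,\ x_a\ge y_a\text{ for }a\ne c\}$, a bounded continuous function of $y$. So the log-concave densities $\omega G_{n,c}$ converge weakly to the nonzero density $\omega G_c$. The facts above give the asserted convergence on $D_c=\operatorname{int}\{G_c>0\}$. The measure $G_c\,dx$ charges every neighbourhood of every point of the support of $\pi$. Hence this support lies in $\overline{D_c}$.

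(ii) Say $c=1$. The first marginal of $\pi$ is a weak limit of log-concave measures. So it is either carried by a point, and then $p=0$, or it is nonzero and absolutely continuous. In the second case (i) applies. As $\partial D_1$ is a Lebesgue null set, $p=\mathbf 1_{D_1}\partial_2G_1$. By concavity, $p_n=\partial_2G_{n,1}\to\partial_2G_1$ almost everywhere on $D_1$. Dominated convergence completes the proof. \QED

\medskip
The next two lemmas deal with $d=3$.

\begin{lem}\label{L3}
Let $p$ be the density of a smoothed law on $\R^3$. Let $Q\subset Q'$ be concentric closed cubes with half-sides $\delta$ and $2\delta$, and suppose that $1/A\le G_c\le A$ on $Q'$ for $c=1,2,3$. Let $0\le\chi\le1$ be smooth and supported in the interior of $Q$, and put $q=\chi p$. Then for all $a\ne b$ and $\gamma>0$ there are functions $w',w'',w_\gamma,h_\gamma$ supported in $Q$ such that
\begin{align}
\partial_bq&=\partial_aw'+w'',&&\|w'\|_1+\|w''\|_1\le C_0,\label{I1}\\
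\gamma\partial_aq+(\partial_b-\gamma\partial_a)h_\gamma&=w_\gamma,&&\|w_\gamma\|_1\le C_0(1+\gamma),\quad0\le h_\gamma\le q+C_0.\label{I2}
\end{align}
The constant $C_0$ depends only on $A,\delta,\chi$.
\end{lem}

\noindent{\bf Proof.} Let $c$ be the third index. Constants $C$ depend only on $A,\delta,\chi$.

Concavity of $\ln G_c$ gives $0\le\partial_bG_c\le C$ on $Q$, and
$$W:=\partial_b^2G_c\le(\partial_bG_c)^2/G_c\le C\quad\text{on }Q.$$
Integrating in $x_b$ shows that $|\int_QW|\le C$. Together with the upper bound this yields $\int_Q|W|\le C$. Since $\partial_bp=\partial_aW$, \eqref{I1} holds with $w'=\chi W$ and $w''=p\,\partial_b\chi-W\partial_a\chi$.

For \eqref{I2} put $v=e_b-\gamma e_a$, and let $y$ and $y+\tau v$ lie in $Q$, with $\tau>0$. Consider \eqref{Gamma} with $\alpha=y_a$ and $\beta=y_b+\tau$, near $s=y_a+\gamma y_b$. We have
$$\Gamma(s)\le A,\qquad\Gamma(s-(1+\gamma)\delta)\ge G_c(y-\delta e_a-\delta e_b)\ge1/A.$$
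By log-concavity, $0\le\Gamma'(s)/\Gamma(s)\le C/(1+\gamma)$, and therefore
$$\Gamma''(s)\le\Gamma'(s)^2/\Gamma(s)\le C/(1+\gamma)^2.$$
On the other hand, with $y_c$ suppressed, $\Gamma'(s)=\int_{(s-\alpha)/\gamma}^{\beta}p(s-\gamma t,t)\,dt$. Differentiating again gives $\Gamma''(s)=\int_0^\tau\partial_ap(y+tv)\,dt-p(y)/\gamma$. Hence
\begin{equation}\label{seg}
\gamma\int_0^\tau\partial_ap(y+tv)\,dt\le p(y)+C.
\end{equation}

Let $g(y)$ be the maximum of the left side of \eqref{seg} over all $\tau\ge0$ with $y+\tau v\in Q$. Then $0\le g\le p+C$. Fix a line in direction $v$, and let $U$ be a primitive of $\gamma\partial_ap$ along it. On this line $U(t)+g(t)=\max_{t'\ge t}U(t')$, which is Lipschitz and non-increasing. Therefore
$$\nu:=-(\gamma\partial_ap+\partial_vg)\ge0\quad\text{in }Q.$$
With $h_\gamma=\chi g$ we obtain
$$\gamma\partial_aq+\partial_vh_\gamma=-\chi\nu+\bigl(\gamma p\,\partial_a\chi+g\,\partial_v\chi\bigr)=:w_\gamma.$$
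The bracket has $L^1$ norm at most $C(1+\gamma)$. The left side integrates to zero and $\chi\nu\ge0$, so $\|\chi\nu\|_1\le C(1+\gamma)$ as well. \QED

\medskip
Fix an even function $\psi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Let $S_J$ be the Fourier multiplier $\prod_{a=1}^3\psi(2^{-J}\xi_a)$, and put $r=16/15$.

\begin{lem}\label{L4}
In the setting of Lemma \ref{L3}, $\|q-S_Jq\|_r\le C2^{-J/40}$ for all $J\ge0$, where $C$ depends only on $A,\delta,\chi$.
\end{lem}

\noindent{\bf Proof.} Put $\psi_0=\psi$ and $\psi_j(t)=\psi(2^{-j}t)-\psi(2^{1-j}t)$ for $j\ge1$. For $\mathbf j=(j_1,j_2,j_3)$ let $\Delta_{\mathbf j}$ be the multiplier $\prod_a\psi_{j_a}(\xi_a)$, and set $k=2^{\max_aj_a}$. We claim that
\begin{equation}\label{LP}
\|\Delta_{\mathbf j}q\|_r\le Ck^{-1/32}(1+\|q\|_r).
\end{equation}
We may assume $k\ge64$. Bernstein's inequality gives $\|f\|_r\le Ck^{3/16}\|f\|_1$ when $\hat f$ is supported in $[-2k,2k]^3$. So any such term with $L^1$ norm $O(k^{-1/4})$ is admissible in \eqref{LP}.

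\emph{Case 1: $2^{j_a}\le k^{3/4}$ for some $a$.} Choose $b$ with $2^{j_b}=k$. By \eqref{I1},
$$\hat q=\frac{\xi_a}{\xi_b}\,\widehat{w'}+\frac1{i\xi_b}\,\widehat{w''}.$$
After multiplication by the symbol of $\Delta_{\mathbf j}$, the two multipliers have kernels with $L^1$ norms $O(2^{j_a}/k)$ and $O(1/k)$. Thus $\|\Delta_{\mathbf j}q\|_1\le Ck^{-1/4}$.

\emph{Case 2: $2^{j_a}>k^{3/4}$ for all $a$.} The symbol of $\Delta_{\mathbf j}$ is a sum of eight smooth pieces, one in each octant. Let $m$ be one of them. Among three coordinates, two have the same sign in that octant; call them $\xi_a$ and $\xi_b$. This is where $d=3$ enters.

Put $\zeta_e=2^{-j_e}\xi_e$ for $e=1,2,3$, so that $\zeta_b/\zeta_a\in[1/4,4]$ on the support of $m$. Let $N=\lceil k^{1/2}\rceil$, and choose $\omega\in C_c^\infty(-1,1)$ with $\sum_{l\in\Z}\omega(t-l)=1$. Define
$$t_l=N\zeta_b/\zeta_a-l,\qquad m_l=m\,\omega(t_l),\qquad\gamma_l=2^{j_b-j_a}\,l/N.$$
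Then $m=\sum_lm_l$, and only indices $N/8\le l\le5N$ contribute. Since $1-\xi_b/(\gamma_l\xi_a)=-t_l/l$, equation \eqref{I2} with $\gamma=\gamma_l$ gives
\begin{equation}\label{split}
m\,\hat q=-\sum_l\frac1l\,(t_lm_l)\,\widehat{h_{\gamma_l}}+\sum_l\frac1{\gamma_l2^{j_a}}\,\frac{m_l}{i\zeta_a}\,\widehat{w_{\gamma_l}}.
\end{equation}

Use the linear coordinates $(\zeta_a,\zeta,\zeta_c)$, where $\zeta=N\zeta_b-l\zeta_a$. Then $t_l=\zeta/\zeta_a$ and $\zeta_b=(\zeta+l\zeta_a)/N$. In these coordinates the symbols $t_lm_l$ and $m_l/\zeta_a$ are supported in a fixed compact set, and their derivatives of each order are bounded uniformly in $l$ and $\mathbf j$. The $L^1$ norm of a kernel is unchanged by a linear change of the frequency variable. So these symbols have kernels with uniformly bounded $L^1$ norms.

The second sum in \eqref{split} is therefore the transform of a function with $L^1$ norm at most
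$$C\sum_l\frac{1+\gamma_l}{\gamma_l2^{j_a}}\le CN\bigl(2^{-j_a}+2^{-j_b}\bigr)\le Ck^{-1/4}.$$

For the first sum, let $T_l$ be the operator with symbol $t_lm_l$. The map $(f_l)\mapsto\sum_lT_lf_l$ is bounded from $\ell^1(L^1)$ to $L^1$ by the kernel bound. It is bounded from $\ell^2(L^2)$ to $L^2$ by Plancherel's theorem, because each frequency lies in at most two supports. By the Riesz-Thorin theorem it is bounded from $\ell^r(L^r)$ to $L^r$. Hence the first sum contributes at most
$$C\Bigl(\sum_ll^{-r}\|h_{\gamma_l}\|_r^r\Bigr)^{1/r}\le CN^{-1/16}(1+\|q\|_r).$$
This proves \eqref{LP}.

At most $3(j+1)^2$ triples have largest entry $j$. Summing \eqref{LP} gives
$$\|q-S_Jq\|_r\le C2^{-J/40}(1+\|q\|_r).$$
Moreover $\|S_Jq\|_r\le C2^{3J/16}$, since $\|q\|_1\le1$, and $\|q\|_r$ is finite, since $q$ is smooth. Taking one $J$ with $C2^{-J/40}\le1/2$ shows that $\|q\|_r\le C$. The lemma follows. \QED

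\medskip\noindent{\bf Proof of Theorem \ref{T1}.}
Under the classical normalisation, the upper limit in $n$ of the probability in B1 is at most $2\varepsilon e^K+\mu(x_i\le-K)$, for every $K$. So B1 holds in both cases.

Add to each entry of row $n$ an independent $N(0,\eta^2)$ variable. For fixed $n$ the resulting law of the maxima tends weakly to $\mu_n$ as $\eta\downarrow0$. The events in B1 are closed, and $\|\cdot\|$ is lower semicontinuous. So we can choose $\eta=\eta_n$ so small that weak convergence and B1 persist, and the distance to $\mu$ decreases by at most $1/n$. We may therefore assume that each row has a nonsingular covariance matrix; unit variances are not used below. Let $p_n$ and $p$ be the densities of $\mu_n$ and $\mu$.

Let $\mu_{n,k}$ be the part of $\mu_n$ on which the first maximum is attained at time $k$, with $\mu_{n,k}=0$ for $k\notin[1,n]$. It is of type 1, as it comes from restricting a Gaussian vector to a convex cone on which $M_n^{(1)}$ is linear.

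Fix $\varepsilon\in(0,1/2)$ and put $\ell=\lfloor\varepsilon n\rfloor$. Let $\delta_n$ be the probability that one of the two maxima is attained among the first $\ell$ or the last $\ell$ times. Outside this event, for $0\le s<\ell$, the windows $[1,n-s]$, $[s+1,n]$ and $[1,n]$ have the same maxima at the same locations. The first two windows have the same law up to a shift by $s$. Hence
$$\sum_k\|\mu_{n,k+s}-\mu_{n,k}\|\le4\delta_n,\qquad|s|<\ell.$$
For $1\le s\le\ell$ put $\pi_n^s=\sum_{\beta\ge0}\ell\,\mu_{n,s+\beta\ell}$. The average of $\pi^s_n$ over $s$ is $\mu_n$, and
$$\frac1\ell\sum_s\|\pi_n^s-\mu_n\|\le\frac1\ell\sum_{s,s'}\sum_\beta\|\mu_{n,s+\beta\ell}-\mu_{n,s'+\beta\ell}\|\le8\delta_n.$$
By tightness there is a function $V\ge1$, tending to infinity at infinity, with $\sup_n\int V\,d\mu_n<\infty$. Markov's inequality provides $s=s_n$ such that
$$\|\pi_n^s-\mu_n\|\le24\delta_n,\qquad\int V\,d\pi_n^s\le3\int V\,d\mu_n.$$

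For large $n$ the measure $\pi_n^s$ is a sum of at most $1+2/\varepsilon$ measures $\pi_{n,\beta}$ of type 1, and these are bounded and tight. Every subsequence thus has a further subsequence along which $\pi_{n,\beta}\Rightarrow\pi_\beta$ for each $\beta$. Put $\delta=\limsup\delta_n$. Then $\|\sum_\beta\pi_\beta-\mu\|\le24\delta$. So the densities $p_\beta$ of the absolutely continuous parts of the $\pi_\beta$ satisfy $\|\sum_\beta p_\beta-p\|_1\le24\delta$. Applying Lemma \ref{L2}(ii) to each $\beta$, we get
$$\limsup\|\mu_n-\mu\|=2\limsup\int(p-p_n)_+\le96\delta.$$
By B1, $\delta\to0$ as $\varepsilon\downarrow0$. \QED

\medskip\noindent{\bf Proof of Theorem \ref{T2}(i).}
Appending independent standard normal components that are constant on $T$ reduces the claim to $d=3$. By Lemma \ref{L1}(i), $\mu_n$ has all three types. By lower semicontinuity there are $\eta_n\downarrow0$ such that
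$$\|\mu_n*N(0,\eta_n^2I)-\mu\|\ge\|\mu_n-\mu\|-1/n.$$
So we may assume that the $\mu_n$ are smoothed. Let $p_n$ and $p$ be the densities of $\mu_n$ and $\mu$.

Let $D=D_1\cap D_2\cap D_3$, with $D_c$ from Lemma \ref{L2}(i). Boundaries of convex sets are Lebesgue null, so $\mu(D)=1$. Take cubes $Q\subset Q'\subset D$ and a cutoff $\chi$ as in Lemma \ref{L3}. By Lemma \ref{L2}(i), the hypothesis of Lemma \ref{L3} holds with one constant $A$ for all large $n$. Lemma \ref{L4} gives
$$\|\chi p_n-S_J(\chi p_n)\|_r\le C2^{-J/40}$$
uniformly in large $n$. For fixed $J$, the functions $S_J(\chi p_n)$ converge pointwise and boundedly, because $\mu_n\Rightarrow\mu$. Hence $\chi p_n$ is a Cauchy sequence in $L^1(Q)$, and its limit must be $\chi p$. Thus $p_n\to p$ in $L^1_{\rm loc}(D)$. Since $\mu(D)=1$, it follows that $\int(p-p_n)_+\to0$. \QED

\medskip\noindent{\bf Proof of Theorem \ref{T2}(ii).}
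It suffices to treat $d=4$, since independent components can be appended. Write $\langle x\rangle$ for the distance from $x$ to $\Z$.

\emph{The limit laws.} Let $(h_j)$, $(g_i)$, $(g_i')$ be independent Poisson processes of intensity $e^{-x}dx$, each listed in decreasing order. Let $\theta_j$ be uniform on $\R/\Z$. Let $\sigma_i,\sigma_i'$ be uniform on $m^{-1}\Z/\Z$, or on $\R/\Z$ if $m=\infty$. All these variables are independent. Put
$$S(\sigma)=\max_j\bigl(h_j-\langle\sigma-\theta_j\rangle^2\bigr).$$
This is a periodic form of the process of parabolas of Eddy and Gale (1981). Let $\nu_m$ be the joint law of
\begin{align*}
V_1&=\max_i\bigl(g_i+S(\sigma_i)\bigr),&V_2&=\max_i\bigl(g_i+S(\sigma_i+\tfrac12)\bigr),\\
V_3&=\max_i\bigl(g_i'+S(\sigma_i')\bigr),&V_4&=\max_i\bigl(g_i'+S(\sigma_i'+\tfrac12)\bigr).
\end{align*}
Since $S$ is Lipschitz, $\nu_m\Rightarrow\nu_\infty$.

\emph{The law $\nu_\infty$ is absolutely continuous.} Condition on all $h_j$ and $\theta_j$. Then $(V_1,V_2)$ and $(V_3,V_4)$ are independent and identically distributed. The first pair equals one of the countably many pairs $(g_i+S(\sigma_i),\,g_l+S(\sigma_l+\frac12))$, so it suffices that each of these has a density. For $i\ne l$ this holds because $(g_i,g_l)$ has a density. For $i=l$, the function $S(\sigma+\frac12)-S(\sigma)$ is piecewise linear. Its slopes have the form $2(\theta_j-\theta_{j'}-\frac12+z)$ with $z\in\Z$, and are almost surely nonzero. So the difference of the two coordinates has a density. It depends only on $\sigma_i$, while $g_i$ has a density and is independent of $\sigma_i$. The pair therefore has a density.

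\emph{The laws $\nu_m$, $m<\infty$, have a large singular part.} The gaps $h_1-h_2$, $g_1-g_2$ and $g_1'-g_2'$ are independent standard exponential variables. With probability $e^{-3/4}$ all three exceed $1/4$, and then all maxima above are attained at the first points. As $\langle x\rangle^2-\langle x+\frac12\rangle^2=\langle x\rangle-\frac14$, on this event
$$V_2-V_1+\tfrac14=\langle\sigma_1-\theta_1\rangle,\qquad V_4-V_3+\tfrac14=\langle\sigma_1'-\theta_1\rangle.$$
Either the sum or the difference of the right sides lies in $m^{-1}\Z$. So $\nu_m$ gives mass at least $e^{-3/4}$ to a countable union of hyperplanes, and
\begin{equation}\label{far}
\|\nu_m-\nu_\infty\|\ge2e^{-3/4}>0.9.
\end{equation}

\emph{Realisation by circular arrays.} Fix $m<\infty$. For large primes $L<K$ put
$$u=\sqrt{2\ln L},\qquad v=\sqrt{2\ln K},\qquad P=\lfloor\sqrt2\,\pi u\rfloor.$$
Once $L>mP$, the group $T=(m^{-1}\Z/P\Z)\times\Z_L\times\Z_K$ is cyclic. For $j\in\Z_L$ let
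$$Y_j(t)=R_j\cos\bigl(2\pi(t-\Theta_j)/P\bigr),$$
where $\PP(R_j>x)=e^{-x^2/2}$, $\Theta_j$ is uniform on $\R/P\Z$, and all are independent. The $Y_j$ are independent standard stationary Gaussian processes. Let $\xi_{\sigma,i}$ and $\xi'_{\sigma,i}$, for $\sigma\in m^{-1}\Z/\Z$ and $i\in\Z_K$, be further independent standard normal variables. At $(t,j,i)\in T$, with $\sigma=t\bmod1$, define the four components as
$$uY_j(t)+v\xi_{\sigma,i},\quad uY_j(t+\tfrac12)+v\xi_{\sigma,i},\quad uY_j(t)+v\xi'_{\sigma,i},\quad uY_j(t+\tfrac12)+v\xi'_{\sigma,i}.$$
This Gaussian field is stationary on $T$. All its variances equal $u^2+v^2$, so it can be rescaled to unit variance.

The first maximum equals $\max_\sigma\{S_L(\sigma)+\max_iv\xi_{\sigma,i}\}$, where
$$S_L(\sigma)=\max_j\,uR_j\cos\bigl(2\pi\langle\sigma-\Theta_j\rangle/P\bigr).$$
The other three are given by the analogous formulas. Let $L\to\infty$. The points $(uR_j-u^2,\ \Theta_j\bmod1)$ converge to the points $(h_j,\theta_j)$, and $2\pi^2u^2/P^2\to1$. Hence $S_L-u^2$ converges to $S$ in finite dimensional distributions. The $m$ independent variables $v(\max_i\xi_{\sigma,i}-b_K)-\ln m$ converge jointly to the variables $\max\{g_i:\sigma_i=\sigma\}$, and likewise for $\xi'$. So the law of the centred maxima tends weakly to $\nu_m$.

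For each $m$, choose $L$ so large that this law is within $1/m$ of $\nu_m$ in the Prokhorov metric and at distance at least $0.9$ from $\nu_\infty$ in $\|\cdot\|$. The latter is possible by \eqref{far} and lower semicontinuity. The resulting sequence has the asserted properties, with $\mu=\nu_\infty$. \QED

\medskip\noindent{\bf Proof of Theorem \ref{T3}.}
We drop the row index from the variables. For large $n$ no two distinct entries of a row have correlation $1$. Correlation $-1$ can occur only at equal times, and then the two maxima are almost surely attained at different times. So $\mu_n$ has a density.

If $F_n$ is the distribution function of $\mu_n$, then $\partial_1F_n=\sum_kg_{n,k}$, where
$$g_{n,k}(x,y)=a_n\varphi(u_n(x))\,\PP\bigl(M_n^{(1)}\le u_n(x),\,M_n^{(2)}\le u_n(y)\mid X_k^{(1)}=u_n(x)\bigr).$$
Each $g_{n,k}$ is log-concave by Pr\'ekopa's theorem. We claim that on every compact set, for all large $n$ and all $k$,
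\begin{equation}\label{low}
1/C\le n\,g_{n,k}\le C.
\end{equation}
Since $na_n\varphi(u_n(x))\to e^{-x}$ locally uniformly, it is enough to bound the conditional probability from below.

Suppose first that $\rho_0=\rho_0(n)\ge0$, and put $N=(X^{(2)}_k-\rho_0X_k^{(1)})/\sqrt{1-\rho_0^2}$. By B2, $\sqrt{1-\rho_0^2}\ge a_n/C$. So there is a constant $K$ such that $X_k^{(1)}=u_n(x)$ and $N\le-K$ imply $X_k^{(2)}\le u_n(y)$. Condition also on $N=z\in[-K-1,-K]$; this range has a fixed positive probability.

Let $V=X_l^{(j)}$ with $l\ne k$, and let $\rho$ and $\beta$ be its correlations with $X_k^{(1)}$ and $N$. Its conditional mean is $\rho u_n(x)+\beta z$, and its conditional variance is at most $1-\rho^2$. We have $|\beta|\le1$ always, and $|\beta|\le Ca_n$ if $|l-k|>n^\alpha$, where $\alpha=\max\alpha_{ij}<1$. Let $t_V$ be the level of $V$ minus its conditional mean, divided by $\sqrt{1-\rho^2}$. By B2,
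$$t_V\ge\begin{cases}
b_n\sqrt{(1-\sigma_{1j})/(1+\sigma_{1j})}-C,&|l-k|\le n^{\alpha_{1j}},\\
b_n-C,&n^{\alpha_{1j}}<|l-k|\le n^\alpha,\\
b_n-Ca_n,&|l-k|>n^\alpha.
\end{cases}$$
The first two ranges contribute $o(1)$ to $\sum_V(1-\Phi(t_V))$, and the third contributes $O(1)$. Every term tends to zero uniformly.

By \v{S}id\'ak (1967), a centred Gaussian vector satisfies $\PP(|Z_i|\le s_i\ \forall i)\ge\prod_i\PP(|Z_i|\le s_i)$. Apply this to the deviations of the variables $V$ from their conditional means. All $V$ stay below their levels with conditional probability at least $\prod_V(2\Phi(t_V)-1)\ge1/C$. If $\rho_0<0$, do not condition on $N$, take $\beta=0$, and include $X_k^{(2)}$ in the product. Its conditional mean is negative, so its factor tends to one. This proves \eqref{low}.

By \eqref{low}, the concave functions $\ln(ng_{n,k})$ are uniformly Lipschitz on compact sets. So $G_n:=\partial_1F_n$ is uniformly bounded and Lipschitz there. Choose for $p_n$ the right derivative of $G_n$ in $y$. Exponentiating the tangent line bound for each $\ln(ng_{n,k})$ and summing over $k$ gives
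$$G_n(x,y+t)\le G_n(x,y)+t\,p_n(x,y)+Ct^2,\qquad|t|\le1.$$
Thus for $0<t\le1$,
$$\frac{G_n(x,y+t)-G_n(x,y)}t-Ct\le p_n(x,y)\le\frac{G_n(x,y)-G_n(x,y-t)}t+Ct.$$
By weak convergence and equicontinuity, the two quotients converge locally uniformly to the averages of $p(x,\cdot)$ over $[y,y+t]$ and $[y-t,y]$. Since $p$ is continuous, letting $n\to\infty$ and then $t\downarrow0$ completes the proof. \QED

\end{document}
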